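# The self-organizing cluster process without regularity of the input law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-organizing cluster process finitely many particles are driven by independent random inputs, each of which pulls the nearest particle a fraction $\alpha$ of the way toward itself. Burton and Faris proved, for inputs uniform on a box, that two trajectories driven by the same inputs converge exponentially after a random lag with exponential tail. We prove this for every input law with compact connected support and every $\alpha$ outside a set of Hausdorff dimension zero, the particles starting anywhere in the convex hull of the support. The law may be purely atomic, and one lag serves all trajectories. No $\alpha$ has to be excluded unless the law is carried by a set of Hausdorff dimension zero. We also treat finite data sets that are close enough to a compact connected set not contained in a hyperplane. For these the conclusion holds outside a zero-dimensional set of $\alpha$, and for every rational $\alpha$ if the data are rational.

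## 1. Introduction

The self-organizing cluster process is Kohonen's algorithm without neighbors. It is also known as competitive learning vector quantization, or as online $k$-means with constant step. We ask for which input laws it forgets its initial state.

Fix a dimension $\nu\ge1$, a number of particles $l\ge2$ and a step $0<\alpha<1$, and put $\lambda=1-\alpha$. Let $\mu$ be a Borel probability measure on $\mathbf R^\nu$ with compact support $S$, and let $K$ be the convex hull of $S$.

**Definition 1.** A *state* is a point $x=(x_1,\dots,x_l)$ of $K^l$. An input $\omega\in K$ *hits* a particle $x_i$ nearest to it and moves that particle to $\lambda x_i+\alpha\omega$. A *run* is a sequence of states produced in this way by a sequence of inputs, with ties broken in any manner. In the *cluster process* the inputs $\omega_1,\omega_2,\dots$ are independent with law $\mu$.

Burton and Faris [4] showed that the process is superstable with exponential rate when $\mu$ is uniform on a box and $\nu\ge2$. That is, two runs with the same inputs converge exponentially, up to relabeling, after a lag with exponential tail. The obstacle is a *split*, in which one input hits different particles in two nearby states. A split requires an input close to the bisector of two particles, and for the uniform law this is unlikely in every state with well separated particles. For general $\mu$ no such estimate holds, since a bisector may pass through an atom or contain a large part of $S$.

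We show that it is the bisectors that avoid the inputs. Let $S_0$ be a compact connected set not contained in a hyperplane. Suppose that $S$ is close enough to $S_0$ in the Hausdorff metric, in a sense depending only on $S_0$ and $l$. Theorem 1 gives superstability with exponential rate, with one lag for all runs, in three cases:

1. for arbitrary $\mu$, when $\alpha$ is outside a set of Hausdorff dimension zero;
2. for every $\alpha$, when $S=S_0$ and $\mu$ is not carried by a set of Hausdorff dimension zero;
3. for every rational $\alpha$, when $S$ is a finite set of rational points.

The theorem of [4] is contained in the second case. By passing to the affine hull, the first case covers every law with compact connected support. We do not know whether any value of $\alpha$ really has to be excluded.

Burton and Plaehn [5] proved superstability for one-dimensional Kohonen maps. For the present process in higher dimensions, Bouton and Pagès [3] obtained irreducibility on open sets when $S$ is path connected with nonempty interior, and Doeblin recurrence under further hypotheses that include a convexity condition. Sadeghi [15] studied uniform ergodicity for the multidimensional Kohonen algorithm. These last two papers concern distributions, not trajectories with common inputs. The survey [7, Section 6.1] singles out the difficulty with finite data: the data points may lie on Voronoi boundaries. The synchronization theory for continuous random maps [1] and the regularity theory for random diffeomorphisms [12] do not apply, because our maps are discontinuous.

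Several of our tools have earlier sources. The scheme of starting, gluing and trying again is that of [4]. Lemma 3 uses decoupling of a quadratic form, as in Costello, Tao and Vu [6]. Lemma 5 adapts the argument that self-similar measures avoid hyperplanes and varieties [13, 2]. Zero-dimensional sets of exceptional contraction rates were obtained for deterministic interval maps by Gaivão and Nogueira [10]. The arithmetic argument for rational data is in the spirit of Garsia [11].

Lemmas 1 and 2 steer all runs at once into standard positions. Lemmas 3 and 4 bound the probability of a near tie when $\mu$ has a part of positive dimension. Lemmas 5, 6 and 7 are the central step for general $\mu$. Frequent near ties would make a certain random polynomial very small at $\lambda$. We evaluate it at $2$ instead, where the oldest inputs dominate and the Markov property shows that it is not small. A polynomial can behave in both ways only if it has a root very close to $\lambda$. Lemmas 8 and 9 turn a bound on near ties into attraction, and Lemma 10 improves a stretched exponential bound to an exponential one. Theorem 1 follows, and Theorem 2 gives the invariant measure.

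## 2. Runs and ties

The distance between states, disregarding labels, is
$$\delta(x,y)=\min_\pi\max_i|x_i-y_{\pi i}|,$$
where $\pi$ ranges over permutations.

**Definition 2.** The cluster process is *uniformly superstable* if there are $\beta,c,C>0$ and a nonnegative integer random variable $W$, with $\mathbf P[W>n]\le Ce^{-cn}$, such that almost surely
$$\delta(X_n,X_n')\le e^{-\beta(n-W)}\tag{1}$$
for all $n$ and all runs $X,X'$ driven by $\omega_1,\omega_2,\dots$.

Together with the invariant measure of Theorem 2, this implies superstability with exponential rate in the sense of [4].

From now on $S_0$ is compact, connected and not contained in a hyperplane. After multiplication by a small rational number, which changes $W$ only by a constant, $S_0$ lies within $1/4$ of the origin. We always take $S$ within Hausdorff distance $1/4$ of $S_0$. Thus $K$ has diameter at most $1$ and lies in the closed unit ball $B$. The positive constants $c,C$ may change from line to line and may depend on $\mu,l,\alpha$. They never depend on the time, the initial state or the polynomial $Q$ below.

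A *word* is a finite sequence of inputs. The *itinerary* of a run is the sequence of labels hit. Take a word $w$ of length $m$ and any $I\in\{1,\dots,l\}^m$. Let $\xi_{i,1},\dots,\xi_{i,p_i}$ be the letters of $w$, in order, at the places where $I$ equals $i$. Define
$$u_i(s)=\sum_{k=1}^{p_i}s^{p_i-k}\xi_{i,k},\qquad F_{w,I}(x)_i=\lambda^{p_i}x_i+\alpha u_i(\lambda).\tag{2}$$
A run from $x$ driven by $w$ with itinerary $I$ ends at $F_{w,I}(x)$.

Under $\mathbf P_x$, the sequence $X_n$ is the run from $x$ in which ties go to the lowest label. It is a Markov chain. We write $p_i(n)$ for the number of hits on particle $i$ by time $n$.

A word *resets* to a set $O$ of states if every run driven by it ends in $O$. Adding letters in front preserves this property.

**Observation 1.** Limits of runs are runs. Hence, by compactness, the words of length $M$ that reset to an open set $O$ form an open subset of $K^M$. If one of them has all its letters in $S$, then $M$ random inputs reset to $O$ with positive probability.

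Let $\mathcal Q$ be the space of polynomials
$$Q(x)=a_0+\sum_{i=1}^l(a_i\,x_i\cdot x_i+b_i\cdot x_i),\qquad\text{with}\quad\|Q\|=\max_{1\le i\le l}(|a_i|+|b_i|).$$
Put $\mathcal Q_1=\{Q:\|Q\|\ge1\}$. This family contains the *tie functions* $|x_i-z|^2-|x_j-z|^2$, where $i\ne j$ and $z\in K$.

**Observation 2.** On $B^l$ we have $|Q(x)-Q(y)|\le2l\|Q\|\max_i|x_i-y_i|$. If $F(x)_i=t_ix_i+v_i$ with $0<t\le t_i\le1$ and $|v_i|\le1$, then $Q\circ F\in\mathcal Q$ and
$$\|Q\circ F\|\ge t^2\|Q\|/3.$$
Indeed, the new coefficients are $t_i^2a_i$ and $t_i(b_i+2a_iv_i)$.

For $0<\gamma\le1$, say that a family of polynomials satisfies $H(\gamma)$ if for each $\eta>0$ there are $c,C$ such that
$$\mathbf P_x\big[|Q(X_n)|\le e^{-\eta n}\big]\le C\exp(-cn^\gamma)$$
for all $x$, all $n$ and all $Q$ in the family.

**Observation 3.** Let $A>0$ and $k\ge1$. Suppose that
$$\mathbf P_x\big[|Q(X_m)|\le\exp(-Am^k)\big]\le Ce^{-cm}$$
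for all $x$, all $Q$ in a family, and all multiples $m$ of a fixed integer. Then the family satisfies $H(1/k)$. To see this, apply the Markov property at time $n-m$, where $m$ is the largest such multiple with $m\le n$ and $Am^k\le\eta n$.

## 3. The starting lemma

A *station* is a family of open balls $V_1,\dots,V_l$ such that the diameter of each is less than the distance between any two. A state *occupies* the station if it has one particle in each ball. An input in $V_k$ then hits the particle in $V_k$, and that particle stays in $V_k$. A word resets to a station if it resets to the set of states that occupy it.

**Lemma 1.** *Consider a station whose balls all meet $S_0$. There is $\varepsilon>0$ such that, if $S$ is within Hausdorff distance $\varepsilon$ of $S_0$, then for each $\alpha$ some word with letters in $S$ resets to the station.*

*Proof.* Let $K_0$ be the convex hull of $S_0$, and let $\Upsilon$ be the compact space of unlabeled states in $K_0$, with metric $\delta$. A *jump* at $v$ replaces a particle nearest to $v$ by $v$. Call a closed relation $R\subset\Upsilon\times\Upsilon$ *attainable* if for each neighborhood of $R$ there is a finite sequence of points of $S_0$ whose jumps always produce a pair (initial state, final state) in that neighborhood.

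A composition of attainable relations is attainable: concatenate the sequences for smaller and smaller neighborhoods, and use compactness. A closed relation is also attainable if each of its open neighborhoods contains an attainable relation.

*Step 1. A particle can be transported.* For $v,z\in S_0$, let $R(v,z)$ be the relation in which a particle nearest to $v$ is replaced by $z$. Given $h>0$, connectedness provides a chain $v=v_0,\dots,v_k=z$ in $S_0$ with steps of length at most $h$. Take $k$ minimal, so that $|v_i-v_j|>h$ whenever $|i-j|\ge2$. Jump at these points in order.

After the first jump there is a carrier at $v_0$, and there are $l-1$ bystanders. At stage $j\ge1$ the carrier is at $v_{j-1}$, so the particle chosen is within $h$ of $v_j$. If it is a bystander, exchange its name with that of the carrier. The effect is to displace that bystander by at most $2h$, to the point $v_{j-1}$. It is then farther than $h$ from $v_{j+1},\dots,v_k$ and is never chosen again. The outcome is therefore within $2h$ of an outcome of $R(v,z)$. Thus $R(v,z)$ is attainable.

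*Step 2. The particles can be gathered.* Fix $z\in S_0$. For each $v$ in a finite $h$-dense subset of $S_0$, apply $R(v,z)$ exactly $l$ times. A particle that ends at $x\ne z$ has never been moved. It satisfies $|x-v|\ge|z-v|$ for each such $v$, since otherwise those $l$ applications would have moved $l$ distinct other particles to $z$.

The function $v\mapsto|x-v|^2-|z-v|^2$ is affine with Lipschitz constant at most $2$. So it is at least $-2h$ on $S_0$, and hence on $K_0$. Taking $v=x$ gives $|x-z|^2\le2h$. Since $h$ is arbitrary, $\Upsilon\times\{(z,\dots,z)\}$ is attainable.

*Step 3. The particles can be distributed.* Choose $z_k\in S_0\cap V_k$ and compose with $R(z,z_1),\dots,R(z,z_l)$. This shows that $\Upsilon\times\{(z_1,\dots,z_l)\}$ is attainable. Hence one finite sequence of jumps makes every state of $\Upsilon$ occupy the station.

*Step 4. Jumps can be replaced by inputs.* For some $\varepsilon>0$ the conclusion of Step 3 survives the following changes: the initial particles are within $\varepsilon$ of $K_0$, each jump point is moved by at most $\varepsilon$, and each chosen particle lands only within $\varepsilon$ of the new jump point. Otherwise a limit of counterexamples would contradict Step 3.

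If $S$ is within $\varepsilon$ of $S_0$, move the jump points into $S$. A repeated input moves a single nearest particle, so $L$ repetitions with $\lambda^L\le\varepsilon$ make such an approximate jump. $\square$

The next lemma supplies stations at which the particles can be moved in any desired direction, in the weak sense that we need.

**Lemma 2.** *There are $\varepsilon>0$, $0<\kappa\le1$ and finitely many stations with the following properties whenever $S$ is within Hausdorff distance $\varepsilon$ of $S_0$. For each $\alpha$, each station has a reset word with letters in $S$. In each station there are points $z_k,z_k'\in S\cap V_k$ whose differences $e_k=z_k'-z_k$ satisfy $|e_k|\ge\kappa$. For every $b\in\mathbf R^\nu$, one of the stations has*
$$|b\cdot e_k|\ge\kappa|b|\quad\text{for all }k.\tag{3}$$

*Proof.* Let $b$ be a unit vector. Then $b\cdot S_0$ is an interval of positive length. Choose $l$ interior points $t_k$ of it, at mutual distances at least $g>0$. The parts of $S_0$ where $b\cdot z\le t_k$ and where $b\cdot z>t_k$ are nonempty, and by connectedness they are at distance zero. Choose $z_k$ in the first and $z_k'$ in the second with $|z_k-z_k'|<g/10$. The balls of radius $g/10$ about the $z_k$ form a station, and $b\cdot e_k\ne0$ for all $k$.

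This last property persists for nearby $b$. By compactness of the sphere, finitely many stations give the stated inequalities with $2\kappa$ in place of $\kappa$. For small $\varepsilon$ we may replace $z_k,z_k'$ by nearby points of $S$ and apply Lemma 1 to each station. $\square$

We fix this $\varepsilon\le1/4$ and assume henceforth that $S$ is within $\varepsilon$ of $S_0$. The following is the hitting lemma.

**Corollary 1.** *There is $\beta>0$ such that $\mathbf P_x[\max_i\lambda^{p_i(n)}>e^{-\beta n}]\le Ce^{-cn}$.*

*Proof.* A reset to a station, followed by one input in each ball, hits every particle. Disjoint blocks of inputs of a suitable fixed length have this form independently and with positive probability. Apply the Chernoff bound. $\square$

## 4. Ties for laws of positive dimension

A measure that gives little mass to small balls may still be carried by a sphere or a hyperplane. The following decoupling lemma shows that a sum of $\nu+1$ samples avoids every sphere.

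**Lemma 3.** *Let $\sigma$ be a probability measure on $\mathbf R^\nu$ that gives mass at most $Cr^\theta$ to each ball of radius $r$, where $\theta>0$. Let $k=\nu+1$, and let $\xi_1,\dots,\xi_k$ be independent with law $\sigma$. For $t_1,\dots,t_k\ge t>0$, $v\in\mathbf R^\nu$, $d\in\mathbf R$ and $h>0$,*
$$\mathbf P\Big[\,\big|\,|v+\textstyle\sum_at_a\xi_a|^2-d\,\big|\le h\Big]\le C'(h/t^2)^{\theta'},$$
*where $\theta'=2^{-k-1}\theta$ and $C'$ depends only on $C,\theta,\nu$.*

*Proof.* Call the probability $\rho$, and take independent copies $\xi_a'$. By $k$ applications of the Cauchy–Schwarz inequality, with probability at least $\rho^{2^k}$ the event holds for all $2^k$ ways of choosing between $\xi_a$ and $\xi_a'$.

Put $y_a=\xi_a-\xi_a'$. The mixed second difference in places $a\ne b$ is $2t_at_b\,y_a\cdot y_b$, so in this case $|y_a\cdot y_b|\le2h/t^2$. The Gram matrix of $\nu+1$ vectors in $\mathbf R^\nu$ is singular, so it is not strictly diagonally dominant. Hence $|y_a|^2\le2\nu h/t^2$ for some $a$. Therefore $\rho^{2^k}\le kC(2\nu h/t^2)^{\theta/2}$. $\square$

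**Lemma 4.** *Suppose that $S=S_0$ and that $\mu$ is not carried by a Borel set of Hausdorff dimension zero. Then for every $\alpha$ the tie functions satisfy $H(1)$.*

*Proof.* The points $z$ at which $\liminf_{r\to0}\log\mu(B(z,r))/\log r=0$ form a Borel set of Hausdorff dimension zero [9, Proposition 2.3]. So there are $\theta,r_0>0$ and a Borel set $\Gamma$ with $\mu(\Gamma)>0$ such that $\mu(B(z,r))\le r^\theta$ for $z\in\Gamma$ and $r\le r_0$. Then $\sigma=\mu(\cdot\mid\Gamma)$ satisfies the hypothesis of Lemma 3.

The support of $\sigma$ is infinite, so there is a station whose balls all have positive $\sigma$-measure. By Lemma 1 it has a reset word. Follow the reset by $k=\nu+1$ inputs from $\Gamma$ in each ball. As in Corollary 1, except with probability $Ce^{-cm}$ every particle is hit by at least $k$ inputs from $\Gamma$ during the first $m$ steps.

Let $Q$ be a tie function for the pair $i,j$. Fix a label sequence $I$ and $k$ places at which it equals $i$. Condition on the inputs at these places lying in $\Gamma$, and on the values of all other inputs. In $F_{w,I}(x)$, coordinate $j$ is now fixed, and the $k$ remaining inputs enter coordinate $i$ with coefficients at least $\alpha\lambda^m$. Lemma 3 and a sum over the choices give
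$$\mathbf P_x[|Q(X_m)|\le h]\le Ce^{-cm}+Cl^mm^k(h\lambda^{-2m})^{\theta'}.$$
Take $h=e^{-Am}$ with $A$ large and use Observation 3. $\square$

## 5. Ties for arbitrary laws

For an atomic law no bounded number of inputs supplies enough randomness. The fine structure of a particle's position comes from old inputs, but these inputs also influence the later itinerary, and with it the coarse structure. This difficulty disappears when the order of the weights is reversed. Define
$$U_i(n)=\sum_{k=1}^{p_i(n)}2^{-k}\xi_{i,k},$$
where $\xi_{i,k}$ is the $k$th input to hit particle $i$. Then $U(n)\in B^l$. The following is the reversal lemma.

**Lemma 5.** *If $\|Q\|=1$, then $\mathbf P_x[|Q(U(m))|\le5^{-m}]\le Ce^{-cm}$.*

*Proof.* We first find $N$ and $\rho,c_0>0$, independent of $x$ and $Q$, such that
$$|Q(U(n))|\ge c_0\quad\text{for all }n\ge N\tag{4}$$
on an event of probability at least $\rho$ determined by the first $N$ inputs.

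Choose $i$ with $|a_i|+|b_i|=1$, and a station that satisfies (3) for $b=b_i$. Let $M$ be a common length for the reset words of Lemma 2. With probability bounded below, the first $M$ inputs reset to this station. Condition on such inputs, and number the balls so that particle $k$ is in $V_k$. Put $v_k=U_k(M)$ and $t_k=2^{-p_k(M)}\ge2^{-M}$.

For $\tau=0,\frac12,1$ define $y(\tau)\in B^l$ by
$$y(\tau)_i=v_i+t_i(z_i+\tau e_i),\qquad y(\tau)_k=v_k+t_kz_k\quad(k\ne i).$$
Each coordinate has the form $v_k+t_k\sum_{j\ge1}2^{-j}d_{k,j}$ with digits $d_{k,j}\in\{z_k,z_k'\}$. For $k=i$ the three digit sequences are
$$(z_i,z_i,z_i,\dots),\qquad(z_i,z_i',z_i',\dots),\qquad(z_i',z_i',z_i',\dots).\tag{5}$$
The coefficients of $\tau^2$ and $\tau$ in $Q(y(\tau))$ are
$$a_it_i^2\,e_i\cdot e_i\qquad\text{and}\qquad t_i\big(b_i+2a_iy(0)_i\big)\cdot e_i.\tag{6}$$
If $|a_i|\ge\kappa/4$, the first has absolute value at least $4^{-M}\kappa^3/4$. Otherwise $|b_i|\ge3/4$, and the second has absolute value at least $2^{-M}\kappa/4$. By interpolation, one of the three values satisfies $|Q(y(\tau))|\ge2c_0$, where $c_0>0$ depends only on $M$ and $\kappa$.

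Use the digits of this $y(\tau)$. Require the next $lL$ inputs to lie within $r$ of $d_{k,1},\dots,d_{k,L}$, for $k=1,\dots,l$ in turn. For small $r$ they lie in the corresponding balls and hit the intended particles. Whatever happens later, each coordinate of $U(n)$ is then within $r+2^{1-L}$ of that of $y(\tau)$ for $n\ge N=M+lL$. Choose $r$ and $L$ with $2l(r+2^{1-L})\le c_0$. Observation 2 gives (4). There are only finitely many patterns of required inputs, and each has positive probability. This provides $\rho$.

Now make an attempt at each multiple $t$ of $N$ with $t\le m-N$. Given the past, we have $Q(U(t+n))=Q_t(U'(n))$. Here $U'$ is the reversed sum for the chain restarted at $X_t$, and $Q_t$ is $Q$ composed with the maps $y_k\mapsto U_k(t)+2^{-p_k(t)}y_k$. By Observation 2, $\|Q_t\|\ge4^{-t}/3$.

Apply (4) to $Q_t/\|Q_t\|$. Each attempt succeeds with conditional probability at least $\rho$, and one success gives $|Q(U(m))|\ge c_04^{-m}/3$. This exceeds $5^{-m}$ for large $m$. All attempts fail with probability at most $(1-\rho)^{\lfloor m/N\rfloor}$. $\square$

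We return to the true weights by means of a determinant, which eliminates both the initial state and the polynomial $Q$. Put $D=1+l(\nu+1)$ and
$$\Phi(y)=(1,\ y_1,\ y_1\cdot y_1,\ \dots,\ y_l,\ y_l\cdot y_l)\in\mathbf R^D.$$
The elements of $\mathcal Q$ are the functions $v\cdot\Phi$ with $v\in\mathbf R^D$. Given $D$ words and $D$ label sequences of length $m$, form $u^1(s),\dots,u^D(s)$ as in (2). Let $\Delta(s)$ be the determinant with rows $\Phi(u^a(s))$. It is a polynomial of degree at most $2Dm$.

For $0<s<1$, let $f_m(s)$ be the probability that $D$ independent words with law $\mu^m$ admit label sequences for which
$$|\Delta(2)|\ge e^{-m^2}\qquad\text{and}\qquad|\Delta(s)|\le e^{-m^3}.\tag{7}$$
All label sequences are allowed here, so $f_m$ does not depend on $\alpha$. Define
$$\mathcal E=\{s\in(0,1):f_m(s)>e^{-m}\text{ for infinitely many }m\}.$$

**Lemma 6.** *The set $\mathcal E$ has Hausdorff dimension zero.*

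*Proof.* Condition (7) is closed jointly in the words and $s$, so $f_m$ and $\mathcal E$ are Borel. Put $r_m=\exp(-(m^2-m)/(2D))$, and take $m$ so large that $r_m\le1/2$. If (7) holds, factoring $\Delta(s)/\Delta(2)$ shows that some complex root $z$ of $\Delta$ satisfies
$$|s-z|\le r_m|2-z|\le r_m(2+|s-z|).$$
Hence $|s-z|\le4r_m$. For fixed words, the possible values of $s$ are therefore covered by $2Dm\,l^{Dm}$ intervals of length $8r_m$.

Suppose that $\mathcal E$ has positive dimension. By Frostman's lemma [14, Theorem 8.8], it carries a probability measure $\sigma$ with $\sigma(J)\le C|J|^\theta$ for all intervals $J$ and some $\theta>0$. Fubini's theorem gives
$$\int f_m\,d\sigma\le Cm\,l^{Dm}r_m^\theta.$$
So $\sum_me^mf_m(s)<\infty$ for $\sigma$-almost every $s$. This contradicts the definition of $\mathcal E$. $\square$

**Lemma 7.** *Suppose either that $\lambda\notin\mathcal E$, or that $\lambda$ is rational and $S$ is a finite subset of $\mathbf Q^\nu$. Then $\mathcal Q_1$ satisfies $H(1/3)$.*

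*Proof.* Fix $x$, $Q\in\mathcal Q_1$ and $p\in\{0,\dots,m\}^l$. Let $A_p$ be the event that $p_i(m)=p_i$ for all $i$ and $|Q(X_m)|\le\exp(-2m^3)$. There are $(m+1)^l$ values of $p$. By Observation 3 it is enough to show, for large $m$ and uniformly in $p$, that
$$\mathbf P_x[A_p]^D\le Ce^{-cm}.\tag{8}$$
Take $D$ independent copies of the chain, and form $\Delta$ from their words and itineraries. The left side of (8) is the probability of the event $A$ that $A_p$ occurs in every copy.

*Step 1. On $A$ the determinant is small at $\lambda$.* Compose $Q$ with the maps $y_i\mapsto\lambda^{p_i}x_i+\alpha y_i$. By Observation 2 the result is $v\cdot\Phi$ with $|v|\ge\alpha^2/6$. On $A$, equation (2) gives $|v\cdot\Phi(u^a(\lambda))|\le\exp(-2m^3)$ for each $a$. Thus the matrix defining $\Delta(\lambda)$ has a singular value at most $C\exp(-2m^3)$. Its entries are bounded by $\alpha^{-2}$. For large $m$ we obtain
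$$|\Delta(\lambda)|\le e^{-m^3}\quad\text{on }A.\tag{9}$$

*Step 2. The case $\lambda\notin\mathcal E$.* Let $v\in\mathbf R^D$ now be any unit vector. If $\|v\cdot\Phi\|\le1/(4l)$, then the constant term has absolute value at least $3/4$, and $|v\cdot\Phi|\ge1/2$ on $B^l$. Otherwise we apply Lemma 5 to $v\cdot\Phi/\|v\cdot\Phi\|$. In both cases
$$\mathbf P_x\big[|v\cdot\Phi(U(m))|\le5^{-m}/(4l)\big]\le Ce^{-cm}.$$

Reveal the copies one at a time, and choose $v$ orthogonal to the rows $\Phi(U^a(m))$ already seen. The absolute value of a determinant is the product of the distances from each row to the span of the earlier ones. So, except with probability $Ce^{-cm}$,
$$\big|\det\big(\Phi(U^a(m))\big)_{a\le D}\big|\ge\big(5^{-m}/(4l)\big)^D\ge e^{-m^2}.$$
On $A$ we have $u_i^a(2)=2^{p_i}U_i^a(m)$ for every $a$. Thus $\Delta(2)$ is obtained from this determinant by multiplying columns by numbers at least $1$. Together with (9), this gives $\mathbf P[A]\le Ce^{-cm}+f_m(\lambda)$, which proves (8).

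*Step 3. The rational case.* Let $q$ be a prime dividing the denominator of $\lambda$ in lowest terms. Then $\zeta=1/\lambda$ has $q$-adic absolute value less than $1$. Redefine $U_i(n)=\sum_{k\le p_i(n)}\zeta^k\xi_{i,k}$. We claim that
$$\mathbf P_x[Q'(U(m))=0]\le Ce^{-cm}\tag{10}$$
for every nonzero $Q'\in\mathcal Q$ with rational coefficients.

This is trivial for constant $Q'$. Otherwise repeat the proof of Lemma 5, with the same chain, but with $\zeta$ in place of $1/2$. Measure the reversed sums and the nonconstant coefficients in the $q$-adic maximum norm. That proof used four facts about sizes, and each remains true.

(a) Since $S$ is finite, all sums $\sum_k\zeta^kd_k$ with digits in $S$ lie in one bounded subset of $\mathbf Q_q^\nu$. Their tails after $L$ terms have norm at most $C|\zeta|_q^L$.

(b) On this bounded set both parts of Observation 2 hold with other constants, by the same formulas.

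(c) Property (3) holds for $b\in\mathbf Q_q^\nu$ with another $\kappa$. Indeed, by the real version, any selection of one vector $e_k$ from each station spans $\mathbf R^\nu$. These vectors are rational, so they span $\mathbf Q_q^\nu$. Hence for each nonzero $b$ some station has all $b\cdot e_k\ne0$. Now use compactness of the $q$-adic unit sphere.

(d) The sequences (5) give the points $y(0)_i+t_i\tau e_i$ for the three distinct values $\tau=0$, $\zeta^2/(1-\zeta)$ and $\zeta/(1-\zeta)$. The number $e_i\cdot e_i$ belongs to a finite set of nonzero rationals. So the first coefficient in (6) is bounded below unless $|a_i|_q$ is small, and then the second is bounded below by (c).

Finally, require the inputs to equal the chosen digits exactly, which has positive probability. This proves (10).

Reveal the copies one at a time and apply (10) with a rational vector orthogonal to the earlier rows. Except with probability $Ce^{-cm}$, the rows $\Phi(U^a(m))$ are linearly independent. On $A$ we have $u_i^a(\lambda)=\lambda^{p_i}U_i^a(m)$, so independence implies $\Delta(\lambda)\ne0$. But $\Delta(\lambda)$ is rational with denominator at most $C^m$, so then $|\Delta(\lambda)|\ge C^{-m}$. For large $m$ this contradicts (9). Hence (8) holds. $\square$

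## 6. The gluing lemma

We compare all runs with a reference run. Its initial state must be chosen with some care, since exact ties may have positive probability at early times.

**Lemma 8.** *There is a state $y$ such that, $\mathbf P_y$-almost surely, no two particles are ever equidistant from the next input, and such that for each $r>0$ some word with letters in $S$ resets to $\{x:\delta(x,y)<r\}$.*

*Proof.* Fix a station from Lemma 2. Put $y_k=\alpha\sum_{j\ge0}\lambda^jd_{k,j}$, with independent digits $d_{k,j}$ uniform on $\{z_k,z_k'\}$. The $y_k$ are independent, and each lies on a line. They have no atoms: if $\lambda^L<1/2$, then the digits with $j$ divisible by $L$ are determined by $y_k$ and the other digits.

Fix a word $w$, a label sequence $I$ and a tie function $Q$ for the pair $i,j$. As a function of $y_i$ on its line, $Q(F_{w,I}(y))$ is quadratic with nonzero leading coefficient. So it vanishes with probability zero. There are countably many finite label sequences, and Fubini's theorem gives the first property for almost every $y$.

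For the second property, reset to the station and then use the letters $d_{k,L-1},\dots,d_{k,0}$ for each $k$. The particle in $V_k$ ends within $\lambda^L$ of $y_k$. Take $L$ large. $\square$

**Lemma 9.** *Suppose that the tie functions satisfy $H(\gamma)$, and let $\beta$ be as in Corollary 1. Then (1) holds for all runs with a single $W$ satisfying $\mathbf P[W>n]\le C\exp(-cn^\gamma)$.*

*Moreover, for $t\le T$ there is an event $G$, determined by the first $T$ inputs, with $\mathbf P[G^c]\le C\exp(-ct^\gamma)$. On $G$ the runs of length $T$ have at most $l^t\,l!$ itineraries, and any two end within $\delta$-distance $e^{-\beta(T-t)}$.*

*Proof.* Let $Y_n$ be the chain started at the state $y$ of Lemma 8. For $0<r\le1/4$ put
$$h_n=re^{-\beta n},\qquad g_n=\min_{i\ne j}\big|\,|Y_{n,i}-\omega_{n+1}|^2-|Y_{n,j}-\omega_{n+1}|^2\,\big|.$$
Call step $n\ge1$ *bad* if $g_{n-1}\le4h_{n-1}$ or $r^2\max_i\lambda^{p_i(n)}>h_n$. Let $\tau$ be the first bad step.

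The input $\omega_n$ is independent of $Y_{n-1}$. So $H(\gamma)$ and Corollary 1 bound the probability that step $n$ is bad by $C\exp(-cn^\gamma)$, uniformly in $r$. For each fixed $n$ this probability tends to zero with $r$, since $g_{n-1}>0$ almost surely. By dominated convergence we can fix $r$ so that $\mathbf P[\tau=\infty]\ge1/2$.

Let $X$ be a run with $\delta(X_0,y)<r^2$, relabeled to match $y$. We claim that for $n<\tau$ it has the itinerary of $Y$ through step $n$, and that $\max_i|X_{n,i}-Y_{n,i}|\le h_n$. This is true for $n=0$. If it is true at $n-1$, then corresponding squared distances to $\omega_n$ differ by at most $2h_{n-1}$. Since $g_{n-1}>4h_{n-1}$, both states have the same unique nearest particle. By (2),
$$|X_{n,i}-Y_{n,i}|\le r^2\lambda^{p_i(n)}\le h_n.$$

Now make successive trials. By Lemma 8 and Observation 1, for some $M$ a block of $M$ inputs resets to $\{x:\delta(x,y)<r^2\}$ with positive probability. A trial first examines $M$ inputs, and ends if they do not form such a reset. Otherwise it starts a new reference chain at $y$, driven by the subsequent inputs, and ends at the first bad step. The next trial begins when this one ends.

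The length $\Lambda$ of a trial is a stopping time, so successive trials are independent copies of the first. We have $\mathbf P[\Lambda=\infty]>0$ and $\mathbf P[\Lambda=n]\le C\exp(-cn^\gamma)$. Hence for small $c_1>0$,
$$\rho=\mathbf E[\exp(c_1\Lambda^\gamma);\Lambda<\infty]<1.$$
Let $W$ be $M$ plus the total length of the trials before the first infinite one. Since $t\mapsto t^\gamma$ is subadditive,
$$\mathbf E\exp(c_1W^\gamma)\le\exp(c_1M^\gamma)\sum_{k\ge0}\rho^k<\infty.$$
For $n\ge W$ any two runs are within $2h_{n-W}$ of each other. For $n<W$ inequality (1) is trivial.

Finally, let $G$ be the event that some trial completes a successful reset by time $t$ and has no bad step through time $T$. It contains $\{W\le t\}$. On $G$, every itinerary after time $t$ is a relabeling of the reference itinerary, and the final states are within $2h_{T-t}$ of each other. $\square$

## 7. Exponential attraction

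Lemmas 7 and 9 give a lag with stretched exponential tail. The following amplification lemma removes this loss. It follows a near tie backward in time, and shows that the possible explanations for it die out exponentially fast.

**Lemma 10.** *If $\mathcal Q_1$ satisfies $H(1/3)$, then it satisfies $H(1)$.*

*Proof.* Take $T$ large, and put $t=\lfloor T^{1/4}\rfloor$ and $h=e^{-\beta T/2}$. Let $G$ be the event of Lemma 9 with $\gamma=1/3$. Then $\mathbf P[G^c]\le C\exp(-cT^{1/12})$.

Let $w$ be a word of length $T$ and let $\|Q\|>0$. Give $Q$ one *child* $Q\circ F_{w,I}$ for each $I$ that is the itinerary of a run driven by $w$ whose final state $x'$ satisfies $|Q(x')|\le h\|Q\|$. For each $I$ this is a closed condition on $(w,Q)$. There are at most $l^T$ children. By Observation 2, each has norm at least $\theta\|Q\|$, where $\theta=\lambda^{2T}/3$.

On $G$ there are at most $l^t\,l!$ children. If there is any, then the chain from a fixed initial state ends within $\delta$-distance $h$ of such an $x'$. So $|Q|\le(2l+1)h\|Q\|$ at some relabeling of its final state. The family $\mathcal Q_1$ is invariant under relabeling, and $H(1/3)$ bounds the probability of this by $C\exp(-cT^{1/3})$. For large $T$ it follows, uniformly in $Q$, that
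$$\mathbf E[\text{number of children};G]\le Cl^t\exp(-cT^{1/3})\le\tfrac12.\tag{11}$$
Since $1-2^{-1/T}\ge1/(2T)$, we may also fix $T$ so large that
$$\rho=2^{-1/T}+l\,\mathbf P[G^c]<1.$$

Divide $kT$ inputs into $k$ blocks of length $T$. Start with $Q\in\mathcal Q_1$, and form successive generations by using the blocks from last to first. Let $Z_j$ be the size of generation $j$, counted with multiplicity. The block that produces generation $j+1$ is independent of the $\sigma$-algebra $\mathcal F_j$ generated by the blocks already used. Apply Jensen's inequality and (11) on $G$, and the bound $l^T$ on $G^c$. This gives
$$\mathbf E[Z_{j+1}^{1/T}\mid\mathcal F_j]\le(Z_j/2)^{1/T}+\mathbf P[G^c]\,(l^TZ_j)^{1/T}=\rho Z_j^{1/T}.$$
Therefore $\mathbf P[Z_k\ge1]\le\rho^k$.

Suppose that $|Q(X_{kT})|\le h\theta^k$. Let $Q_j$ be $Q$ composed with the affine maps that the chain actually uses in the last $j$ blocks. Then $\|Q_j\|\ge\theta^j$, and
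$$|Q_j(X_{(k-j)T})|=|Q(X_{kT})|\le h\|Q_j\|.$$
Thus $Q_{j+1}$ is a child of $Q_j$ for each $j<k$, and $Z_k\ge1$. We conclude that
$$\mathbf P_x[|Q(X_{kT})|\le h\theta^k]\le\rho^k.$$
Observation 3 completes the proof. $\square$

We can now state the main result.

**Theorem 1.** *Let $S_0\subset\mathbf R^\nu$ be compact, connected and not contained in a hyperplane, where $\nu\ge1$, and let $l\ge2$. There is $\varepsilon>0$, depending only on $S_0$ and $l$, with the following property. Let $\mu$ be any Borel probability measure whose support $S$ is within Hausdorff distance $\varepsilon$ of $S_0$. Then the cluster process with $l$ particles in the convex hull of $S$ is uniformly superstable*

1. *for every $\alpha\in(0,1)$ outside a set of Hausdorff dimension zero, which depends on $\mu$ and $l$;*
2. *for every $\alpha\in(0,1)$, if $S=S_0$ and $\mu$ is not carried by a Borel set of Hausdorff dimension zero;*
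3. *for every rational $\alpha\in(0,1)$, if $S$ is a finite subset of $\mathbf Q^\nu$.*

*Proof.* Take $\varepsilon$ from Lemma 2. The set $\{\alpha:1-\alpha\in\mathcal E\}$ has dimension zero by Lemma 6. The tie functions satisfy $H(1)$, by Lemmas 7 and 10 in the first and third cases and by Lemma 4 in the second. Apply Lemma 9 with $\gamma=1$. $\square$

**Remark 1.** If $S$ is compact and connected with more than one point, the first two parts apply in its affine hull with $S_0=S$. If $S$ is a point, there is nothing to prove. Also, an independent sample from a law with support $S_0$ converges to $S_0$ in the Hausdorff metric almost surely. So the first part applies to the empirical measure of every sufficiently large sample.

**Remark 2.** Some geometric hypothesis is needed. Let $S=[0,1]\cup[3,4]$ and $l=3$. If the particles start in $S$ with at least one in each interval, the number in each interval never changes. Runs with different numbers never approach each other.

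## 8. Ergodic properties

Regard states as unlabeled, and fix a Borel rule for breaking ties. This defines a Markov chain on a compact space with metric $\delta$.

**Theorem 2.** *In each case of Theorem 1 this chain has a unique invariant probability measure, which does not depend on the rule for ties. The law at time $n$ converges to it exponentially fast in the Wasserstein metric, uniformly in the initial law. If $Z$ has the invariant law, then for all $z\in K$ and $h>0$,*
$$\mathbf P\Big[\min_{i\ne j}\big|\,|Z_i-z|^2-|Z_j-z|^2\,\big|\le h\Big]\le Ch^c.\tag{12}$$

*Proof.* We use backward iteration, as in [8]. Extend the inputs to all integer times. Let $A_n$ be the set of states reached at time $0$ by runs started at time $-n$, with all ways of breaking ties allowed. These sets are nonempty, compact and decreasing. By (1), the diameter of $A_n$ is at most $e^{-\beta n/2}$ except with probability $Ce^{-cn}$. Their intersection is therefore almost surely a single state $Z$. It is measurable, being the limit of chains started from a fixed state at time $-n$.

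The input $\omega_1$ takes $Z$ to a state that is reached at time $1$ from arbitrarily remote starting times. That state is the corresponding intersection for time $1$, and so has the same law as $Z$. Hence this law is invariant.

A chain started at time $-n$ with any initial law lies in $A_n$ at time $0$. So its expected distance from $Z$ is at most $Ce^{-cn}$. This proves convergence and uniqueness.

For (12), suppose that $A_n$ has diameter at most $e^{-\beta n/2}$ and that the minimum in (12) is at most $e^{-\beta n/2}$. Then for the labeled chain started from a fixed state at time $-n$, the same minimum is at most $5e^{-\beta n/2}$. By $H(1)$ this has probability at most $Ce^{-cn}$. Thus (12) holds for $h=e^{-\beta n/2}$, and by monotonicity for all $h$. $\square$

In particular, in the cases covered by Theorem 1, the stationary particles are distinct and a stationary run almost surely never meets a tie, even when the inputs come from a finite data set.

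## References

[1] Barrientos, P. G. and Malicet, D. (2024). Mostly contracting random maps. arXiv:2412.03729.

[2] Bénard, T., He, W. and Zhang, H. (2025). Khintchine dichotomy and Schmidt estimates for self-similar measures on $\mathbf R^d$. arXiv:2508.09076.

[3] Bouton, C. and Pagès, G. (1997). About the multidimensional competitive learning vector quantization algorithm with constant gain. *Ann. Appl. Probab.* **7** 679–710.

[4] Burton, R. M. and Faris, W. G. (1996). A self-organizing cluster process. *Ann. Appl. Probab.* **6** 1232–1247.

[5] Burton, R. M. and Plaehn, D. C. (1999). One-dimensional Kohonen maps are super-stable with exponential rate. *Adv. in Appl. Probab.* **31** 367–393.

[6] Costello, K. P., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* **135** 395–413.

[7] Cottrell, M., Fort, J.-C. and Pagès, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing* **21** 119–138. arXiv:0704.1696.

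[8] Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Rev.* **41** 45–76.

[9] Falconer, K. (1997). *Techniques in Fractal Geometry*. Wiley, Chichester.

[10] Gaivão, J. P. and Nogueira, A. (2020). Dynamics of piecewise increasing contractions. arXiv:2007.08014.

[11] Garsia, A. M. (1962). Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* **102** 409–432.

[12] Gorodetski, A., Kleptsyn, V. and Monakov, G. (2022). Hölder regularity of stationary measures. arXiv:2209.12342.

[13] Kleinbock, D., Lindenstrauss, E. and Weiss, B. (2004). On fractal measures and Diophantine approximation. *Selecta Math. (N.S.)* **10** 479–523.

[14] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press.

[15] Sadeghi, A. A. (2001). Convergence in distribution of the multi-dimensional Kohonen algorithm. *J. Appl. Probab.* **38** 136–151.
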